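# Labels Versus Inner Products: Tight Bounds for Kernel Learning of Linear Separators on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Query By Committee (KQBC) learns from few labels and sees its instances only through inner products. We ask how many inner products are needed. Let the target and the instances be uniform on the unit sphere of $\mathbb R^d$, let the output be a linear combination of instances, and let the required error satisfy $e^{-cd}\le\epsilon\le d^{-1/2}$ for a small absolute constant $c$. We prove that every learner, however adaptive, needs either $\Omega(d/\epsilon^2)$ labels or $\Omega\big(d^2/(\epsilon\log(1/\epsilon))\big)$ inner products. Both bounds are tight. In particular, we construct a learner that attains the second bound with the optimal $O(d\log(1/\epsilon))$ labels. In this setting the number of inner products read by KQBC can be improved only by powers of $\log(1/\epsilon)$, unless one buys far more labels than passive learning needs.

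## 1 Introduction

In the *filtering* model of active learning, random instances pass before the learner, who pays only for the labels it requests. *Query By Committee* (QBC) [17] requests a label when two random consistent hypotheses disagree. For linear separators under the uniform distribution, the number of labels it needs grows logarithmically in $1/\epsilon$ [8], whereas a passive learner needs $\Omega(d/\epsilon)$ labels [12].

Gilad-Bachrach, Navot and Tishby [9] observed that the committee's vote can be held in the span of the $k$ labeled instances and the new one. Their algorithm, KQBC, therefore works with kernels. It reads $k$ new inner products for each instance, although almost all instances are then discarded. One may hope that a cheaper vote, or a different learner, could keep the savings in labels and read only a few inner products per instance.

The closest lower bounds concern other tasks. Cesa-Bianchi, Mansour and Shamir [5] bounded the optimization error of kernel risk minimization under a budget of kernel evaluations. Fernández, Woodruff and Yasuda [7] gave nearly tight bounds for kernel ridge regression and kernel $k$-means. Their hard inputs are built from standard basis vectors, and the difficulty is to locate rare nonzero entries of the Gram matrix. On the sphere every entry is an informative real number, and the entries are algebraically dependent. We know of no earlier bound of order $d^2/\epsilon$, even up to logarithms, for learning a noiseless separator, and of no earlier determination of the trade-off between labels and kernel evaluations.

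In this paper we determine that trade-off up to constant factors, for the uniform distribution, linear outputs and $e^{-cd}\le\epsilon\le d^{-1/2}$. With order $d/\epsilon^2$ labels no inner products are needed. With any smaller order of labels that permits learning at all, the number needed is

$$\Theta\left(\frac{d^2}{\epsilon\log(1/\epsilon)}\right).$$

The lower bound applies equally to passive kernel methods trained on $O(d/\epsilon)$ examples.

## 2 Kernel QBC and Learning Through Inner Products

Let the target $w$ and the instances $x_1,x_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $y_i=\operatorname{sign}(w\cdot x_i)$.

An *$(L,Q)$-learner* asks for at most $L$ labels $y_i$ and at most $Q$ inner products $x_i\cdot x_j$. It may be randomized, it may interleave its questions adaptively, and it receives exact answers. Its computation is unrestricted, apart from being Borel measurable. It outputs finitely many coefficients $\alpha_i$, which define $h=\sum_i\alpha_ix_i$. The generalization error of $h$ is $\angle(h,w)/\pi$, so we say that the learner *succeeds* if $h\ne0$ and $\angle(h,w)\le\pi\epsilon$.

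Two facts about this model are known. We recall their short proofs, for small $\epsilon$.

First, success with probability $1/2$ requires $L=\Omega(d\log(1/\epsilon))$ [11]. Given the instances and the learner's coins there are at most $2^L$ outputs, and each succeeds on a cap of measure at most $(\pi\epsilon)^{d-1}$.

Second, $L=O(d/\epsilon^2)$ and $Q=0$ suffice, by the averaging rule $h=\sum_{i\le L}y_ix_i$ [16]. With probability $0.9$, its component along $w$ is $\Omega(L/\sqrt d)$ and its orthogonal component has length $O(\sqrt L)$.

KQBC lies near the first of these extremes. For $\epsilon\le d^{-1/2}$ and constant confidence, QBC with the stopping rule of [8] requests $O(d\log(1/\epsilon))$ labels and examines $(d/\epsilon)\log^{O(1)}(1/\epsilon)$ instances. Holding its votes as in [9] takes $(d^2/\epsilon)\log^{O(1)}(1/\epsilon)$ inner products.

## 3 A Lower Bound on the Number of Inner Products

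**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$ and $e^{-cd}\le\epsilon\le d^{-1/2}$. Every $(L,Q)$-learner that succeeds with probability at least $1/2$ has*

$$L\ge\frac{c\,d}{\epsilon^2}\qquad\text{or}\qquad Q\ge\frac{c\,d^2}{\epsilon\ln(1/\epsilon)}.$$

Consequently, for large $d$ and $\epsilon$ in this range, every implementation of QBC in this model reads $d/\log^{O(1)}(1/\epsilon)$ inner products per vote, even when work is shared between votes.

The proof separates instances that occur in many questions from those that occur in few. Instances of the first kind are expensive, and we show that the learner cannot aim them at the decision boundary. Instances of the second kind can be moved, one after another, so that they keep their labels and their revealed inner products while the target moves. The probability lost in doing so is small enough that the learner cannot locate the target.

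We use the following notation.

- $\ell=\ln(1/\epsilon)$. We suppose that a successful learner has $L<cd/\epsilon^2$ and $Q<cd^2/(\epsilon\ell)$.
- $C$ denotes absolute constants that may change from line to line. They do not depend on $c$, which is chosen last. Since $\frac12\ln d\le\ell\le cd$, a small $c$ forces $d$ to be as large as we wish and $1\le\ell\le cd$.
- Only the direction of $w$ matters, so we take $w\sim\mathcal N(0,I/d)$.
- Unused instances are exchangeable, so we number instances in order of first use. All questions then concern $x_1,\dots,x_N$, where $N=2Q+L\le\epsilon^{-5}$. We fix the learner's coins and all $x_i$ with $i>N$ so that the success probability remains at least $1/2$. The remaining randomness is the *configuration* $\omega=(w,x_1,\dots,x_N)$.
- $\Gamma$ is the graph on $\{1,\dots,N\}$ whose edges are the requested inner products. We may assume that it has no loops or repeated edges. The *pattern* of a run consists of $\Gamma$ and the set of labeled indices.
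- $D=\lfloor c_0d/\ell\rfloor$, where $c_0\le1/4$ is the absolute constant fixed in Lemma 1. For $c\le c_0$ we have $D\ge c_0d/(2\ell)$ and $D+1\le d/2$.
- $H$ is the set of *heavy* indices, those of degree greater than $D$ in $\Gamma$. Thus $|H|\le CQ\ell/d$. The set of labeled indices that are not heavy is $\Lambda$.
- $G$ is the event that (i) every matrix whose columns are $w$ and at most $D+1$ of $x_1,\dots,x_N$ has its singular values in $[0.99,1.01]$, and (ii) $(w\cdot x_i)^2\le C\ell/d$ for all $i\le N$.

We often use the fact that the distance from one column of a matrix to the span of the others is at least the smallest singular value.

**Lemma 1** *If $c_0$ is small enough, then $\Pr[G]\ge0.99$.*

**Proof:** A $d\times m$ matrix with independent $\mathcal N(0,1/d)$ entries has all its singular values within $\sqrt{m/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$ [6]. Take $t=0.002$ and $m\le D+2$, with $c_0$ small enough that $\sqrt{m/d}\le0.002$. Normalizing all columns but the first then leaves the singular values in $[0.99,1.01]$. There are at most $(N+1)^{D+1}\le e^{12c_0d}$ matrices in (i), so a union bound applies. Part (ii) follows from $\Pr[\,|w\cdot x_i|>t\|w\|\,]\le2e^{-dt^2/2}$ and $\ln N\le5\ell$. □

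The next lemma says that heavy instances are, up to a constant factor, no closer to the boundary than $Q\ell/d$ random instances.

**Lemma 2** *For every measurable $f\ge0$,*

$$\mathbb E\Big[\mathbf 1_G\sum_{i\in H}f(\sqrt d\,w\cdot x_i)\Big]\le C\,\frac{Q\ell}{d}\int_{\mathbb R}f .$$

**Proof:** Fix $i$, and condition on $w$ and all $x_j$ with $j\ne i$. We may assume that they satisfy the conditions of $G$ not involving $x_i$.

For each $y\in\{\pm1\}$, consider the run in which a request for $y_i$ is answered by $y$. Interrupt this run if it asks for a $(D+1)$-th inner product involving $x_i$, and call that event $E_y$. Let $T\le D$ be the number of such products received. When $y=y_i$ this is the true run, and $E_y$ means that $i\in H$.

For $k\le T$, let $\nu_1,\dots,\nu_k$ be the Gram–Schmidt vectors of the first $k$ instances paired with $x_i$. Let $\Pi_k$ project onto their span, and put $m_k=w\cdot\Pi_kx_i$. Each partner is determined by the earlier products. By induction and rotation invariance, given the first $k$ products, $(I-\Pi_k)x_i$ is uniform on a sphere in the kernel of $\Pi_k$. Hence

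$$w\cdot x_i=m_k+\|(I-\Pi_k)w\|\sqrt{1-\|\Pi_kx_i\|^2}\;\zeta,\tag{1}$$

where $\zeta$ is distributed as a coordinate of a uniform unit vector in dimension $d-k\ge d/2$. Also $\|(I-\Pi_k)w\|\in[0.99,1.01]$.

If $\|\Pi_kx_i\|\le1/2$, then (1) bounds the conditional density of $\sqrt d\,w\cdot x_i$ by $C$. On $G$ the true run satisfies this condition at $k=T$. Therefore

$$\mathbb E\big[\mathbf 1_G\mathbf 1_{i\in H}f(\sqrt d\,w\cdot x_i)\big]\le C\Big(\int f\Big)\sum_y\Pr\big[E_y,\ \|\Pi_Tx_i\|\le1/2\big].\tag{2}$$

We must compare the runs in (2) with the true run. Call a time $k$ *calm* if $\|\Pi_kx_i\|\le1/2$ and $|m_k|\le1/\sqrt d$. By (1), at a calm time the conditional probability of $y_i=y$ is at least $1/C$. Let $T'$ be the first time that is not calm, or $T$ if there is none. Since $\|\Pi_kx_i\|$ is nondecreasing, the probability in (2) is at most

$$\Pr[E_y,\ T\text{ calm}]+\Pr\big[|m_{T'}|>1/\sqrt d\big]\le C\Pr[i\in H,\ y_i=y]+d\,\mathbb E\,m_{T'}^2 .$$

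The increment $m_k-m_{k-1}=(w\cdot\nu_k)(x_i\cdot\nu_k)$ has conditional mean zero and conditional second moment at most $2(w\cdot\nu_k)^2/d$. Both $\nu_k$ and the event $k\le T'$ are determined at time $k-1$, which is calm on that event. It follows that

$$d\,\mathbb E\,m_{T'}^2\le2\sum_k\mathbb E\big[\mathbf 1_{k\le T'}(w\cdot\nu_k)^2\big]\le C\,\mathbb E\big[\mathbf 1_{y_i=y}\|\Pi_Tw\|^2\big].$$

Conditions (i) and (ii) give $\|\Pi_Tw\|^2\le CT\ell/d$. Thus the sum over $y$ in (2) is at most $C\,\mathbb E[\mathbf 1_{i\in H}+(\ell/d)\deg i]$, evaluated in the true run. Remove the conditioning and sum over $i$, using $|H|\le CQ\ell/d$ and $\sum_i\deg i\le2Q$. □

We next show that an accurate output puts little weight on $\Lambda$. Let $h_\perp$ be the component of $h$ orthogonal to $w$, and let $\alpha_\Lambda=(\alpha_i)_{i\in\Lambda}$.

**Lemma 3** *The probability that $G$ holds and $\|\alpha_\Lambda\|>2\sqrt{D+1}\,\|h_\perp\|$ is at most $C/d$.*

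**Proof:** The graph induced on $\Lambda$ can be colored with $D+1$ colors. We can therefore select, as a function of the answers, an independent set $U\subseteq\Lambda$ with $\|\alpha_U\|^2\ge\|\alpha_\Lambda\|^2/(D+1)$.

Fix a pattern and a candidate set $U$. Condition on $w$, on all $x_j$ with $j\notin U$, and on the projection of each $x_i$, $i\in U$, onto the span of $w$ and the neighbors of $x_i$. These data determine the answer to every question in the pattern. They therefore determine whether this pattern and this $U$ occur, and if so, they determine $\alpha$.

The remaining components $z_i$ of the $x_i$, $i\in U$, are conditionally independent. Each is uniform on a sphere in a subspace of $w^\perp$ of dimension at least $d/2$. The radii are determined by the conditioning, and $G$ requires them to lie in $[0.99,1]$. Assume that they do and that $\alpha_U\neq0$.

Write $h_\perp/\|\alpha_U\|=h_1+Z$, where $h_1$ is fixed and $Z=\sum_{i\in U}\alpha_iz_i/\|\alpha_U\|$. Each $z_i$ has mean zero and covariance at most $(2/d)I$. Hence

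$$\mathbb E\|Z\|^2\ge0.98,\qquad\operatorname{Var}\|Z\|^2\le4/d,\qquad\mathbb E(Z\cdot\nu)^2\le2/d$$

for every unit vector $\nu$. Taking $\nu$ parallel to $h_1$ gives $\|h_1+Z\|^2\ge\|Z\|^2-(Z\cdot\nu)^2$. By Chebyshev's inequality this is at least $1/4$, except with conditional probability $C/d$. Sum over the disjoint events indexed by the pattern and $U$. □

We now define the motion of the instances. Let $\theta=100\epsilon$. Fix a pattern and a vector $v$ with $\|v\|\le2\theta$. The map $\Phi_v$ first replaces $w$ by $w'=w+v$. It then visits the indices $i\in\Lambda$ in increasing order. Let $P$ project onto the orthogonal complement of the *current* positions of the neighbors of $x_i$, and set

$$\rho=\|Pw'\|,\qquad\nu=Pw'/\rho,\qquad s=x_i\cdot\nu,\qquad z=Px_i-s\nu,$$

$$\lambda=-\frac{v\cdot x_i}{\rho},\qquad\beta=\Big(1-\frac{2s\lambda+\lambda^2}{\|z\|^2}\Big)^{1/2}.$$

The step replaces $x_i$ by

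$$x_i'=x_i+\lambda\nu+(\beta-1)z=x_i+(v\cdot x_i)\,u_i,\qquad u_i=-\frac1\rho\Big(\nu-\frac{(2s+\lambda)z}{(1+\beta)\|z\|^2}\Big).\tag{3}$$

Instances outside $\Lambda$ do not move. We attach the subscript $i$ to the quantities of step $i$ when needed.

**Lemma 4** *On $G$ the map $\Phi_v$ is well defined and has the following properties.*

1. *It preserves the norms of the instances and their inner products along $\Gamma$. Moreover, $w'\cdot x_i'=w\cdot x_i$ for $i\in\Lambda$.*
2. *We have $\|u_i\|\le2$. For fixed $\omega$, the quantities $\rho_i,\nu_i,s_i,z_i,u_i$ are $C$-Lipschitz functions of $v$.*
3. *It is injective, and $\Pr[\Phi_v(E)]=\mathbb E[\mathbf 1_EJ_v]$ for measurable $E\subseteq G$, where*

$$J_v=e^{-d\,v\cdot w-d\|v\|^2/2}\prod_{i\in\Lambda}\beta_i^{\,d-\deg i-3}(1-v\cdot q_i),\qquad q_i=\frac1{\rho_i}\Big(\nu_i-\frac{s_iz_i}{\|z_i\|^2}\Big).$$

**Proof:** At step $i$, let $A$ be the matrix whose columns are $w'$, $x_i$ and the current neighbors of $x_i$. Suppose that its singular values lie in $[0.98,1.02]$. Then $\rho\in[0.98,1.02]$, $\|z\|\ge0.98$, $|s|\le0.2$ and $|\lambda|\le3\theta$. As $\theta\le100/\sqrt d$ is small, the step is defined and $\|u_i\|\le2$.

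The supposition holds by induction. By (3) and condition (i), $A$ differs from its value at $v=0$ by at most

$$\|v\|+2\Big(\sum_{j\sim i}(v\cdot x_j)^2\Big)^{1/2}\le4\|v\|\le0.01$$

in Frobenius norm, where the sum runs over the neighbors of $i$.

1) The vectors $\nu$ and $z$ are orthogonal to the current neighbors, so each step preserves all inner products along $\Gamma$. The norm is preserved because $(s+\lambda)^2+\beta^2\|z\|^2=s^2+\|z\|^2$. Since $w'\cdot z=0$ and $w'\cdot\nu=\rho$, we have $w'\cdot x_i'=w'\cdot x_i-v\cdot x_i=w\cdot x_i$.

2) The derivative of the projection onto the column space of a matrix has norm at most twice the reciprocal of its smallest singular value. All denominators above are bounded away from zero. Hence the listed quantities have first derivatives bounded by $C$ as functions of $(A,v)$, with the Frobenius norm on $A$.

Suppose that the earlier $u_j$ are $M$-Lipschitz in $v$. The derivative of $x_j'$ in a unit direction $a$ is $(a\cdot x_j)u_j+(v\cdot x_j)\partial_au_j$. By (i), $\|\partial_aA\|_F\le4+3\theta M$. So the quantities of step $i$ are $C_1(1+\theta M)$-Lipschitz for an absolute constant $C_1$. Once $\theta\le1/(2C_1)$, the induction closes with $M=2C_1$.

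3) The first factor of $J_v$ is the density ratio for the translation of $w$. In step $i$, the vector $w'$, the other instances, $(I-P)x_i$ and $z/\|z\|$ remain fixed. Given these, the uniform measure gives $s$ a density proportional to $\|z\|^{d-\deg i-3}$, where $\|z\|^2=\|Px_i\|^2-s^2$. The step sends $s$ to $s+\lambda$ and multiplies $\|z\|$ by $\beta$. The derivative of $s+\lambda$ with respect to $s$ is $1-v\cdot q_i$, which is positive throughout the interval where $\|z\|\ge0.98$. Each step is therefore injective, and the one-dimensional change of variables gives its factor in $J_v$. □

Let $\gamma=\mathcal N(0,\theta^2I/d)$. On average over $v$, the motion loses little probability and barely changes the output. The first-order term of $\ln J_v$ will be handled by the symmetry $v\mapsto-v$, a device familiar from statistical mechanics [14].

**Lemma 5** *Fix $\omega\in G$ and a pattern. Let $K$ be a symmetric convex subset of $\{\|v\|\le2\theta\}$ with nonempty interior, and let $\mu$ be $\gamma$ conditioned on $K$.*

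1. *There is a vector $\xi$ such that $\mathbb E_\mu|\ln J_v-v\cdot\xi|\le Cc\,d$.*
2. *For all coefficients $\alpha$,* $\ \mathbb E_\mu\big\|\sum_{i\in\Lambda}\alpha_i(x_i'-x_i)\big\|\le C\sqrt c\,\|\alpha_\Lambda\|/\sqrt{D+1}$.

**Proof:** The measure $\mu$ has mean zero. The Brascamp–Lieb inequality [4], for a Gaussian restricted to a convex set, states that

$$\operatorname{Var}_\mu F\le(\theta^2/d)\,\mathbb E_\mu\|\nabla F\|^2.\tag{4}$$

In particular, the covariance of $\mu$ is at most $(\theta^2/d)I$. Our assumptions on $L$ and $\epsilon$ give

$$\theta^2(L+d)\le Cc\,d.\tag{5}$$

1) Put $a_i(v)=s_i/(\rho_i\|z_i\|^2)$. By Lemma 4, $a_i$ and $q_i$ are $C$-Lipschitz. Expanding the logarithms gives

$$\ln\beta_i=(v\cdot x_i)\,a_i(v)+O\big((v\cdot x_i)^2\big),\qquad\ln(1-v\cdot q_i)=-v\cdot q_i(0)+O(\theta^2).$$

By Cauchy–Schwarz and two applications of (4),

$$\mathbb E_\mu\big|(v\cdot x_i)(a_i-\mathbb E_\mu a_i)\big|\le C\theta^2/d.$$

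Thus the logarithm of the $i$-th factor of $J_v$ is a linear function of $v$ plus an error of mean absolute value at most $C\theta^2$. The Gaussian factor contributes a linear term and an error of at most $2d\theta^2$. Sum these errors and use (5).

2) By (3), the vector in question equals

$$\Big(\sum_{i\in\Lambda}\alpha_iu_i(0)x_i^\top\Big)v+\sum_{i\in\Lambda}\alpha_i(v\cdot x_i)\big(u_i(v)-u_i(0)\big).$$

Let $X$ have columns $x_i$, $i\in\Lambda$. Splitting $\Lambda$ into groups of at most $D+1$ indices and using (i) gives $\|X\|_{\rm op}^2\le2(1+L/(D+1))$. The matrix in the first term has Frobenius norm at most $2\|\alpha_\Lambda\|\|X\|_{\rm op}$. The expected length of that term is therefore at most

$$C\theta\,\|\alpha_\Lambda\|\sqrt{\frac{L+d}{d(D+1)}}.\tag{6}$$

The expected length of the second term is at most $C\theta\sum_i|\alpha_i|\,\theta/\sqrt d\le C\theta^2\|\alpha_\Lambda\|\sqrt{L/d}$. Since $\theta\le100/\sqrt{D+1}$, this is also bounded by (6). Now use (5). □

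**Proof (Theorem 1):** Let $g$ be a standard normal variable and put $f(t)=-\ln\Pr[\,|g|<|t|/\theta\,]$. Then $\int f=C\theta$, so the expectation in Lemma 2 is at most $Cc\,d$. Let $E$ be the event that $G$ holds, the learner succeeds, and

$$\sum_{i\in H}f(\sqrt d\,w\cdot x_i)\le d,\qquad\|\alpha_\Lambda\|\le2\pi\epsilon\sqrt{D+1}\,\|h\|.$$

For small $c$, Lemmas 1–3 and Markov's inequality give $\Pr[E]\ge0.4$.

For $\omega\in E$, use the pattern of the run on $\omega$ and define

$$K(\omega)=\{v:\ \|v\|\le2\theta,\ \ |v\cdot x_i|<|w\cdot x_i|\text{ for all }i\in H\}.$$

The Khatri–Šidák inequality [10, 18] states that $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ for a symmetric convex set $A$ and a symmetric slab $B$. The ball $\{\|v\|\le2\theta\}$ has $\gamma$-measure at least $3/4$. Adding the slabs one at a time gives $\gamma(K(\omega))\ge\frac34e^{-d}$.

For $v\in K(\omega)$, the map $\Phi_v$ preserves the heavy labels. By Lemma 4 it also preserves every other answer. The learner therefore has the same run on $\Phi_v(\omega)$ as on $\omega$, and its output there is $h'=h+\sum_{i\in\Lambda}\alpha_i(x_i'-x_i)$.

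Let $K^*(\omega)$ consist of those $v\in K(\omega)$ for which

$$J_v\ge e^{-d}\qquad\text{and}\qquad\|h'-h\|\le\epsilon\|h\|.$$

Apply Lemma 5 to $K(\omega)$. By symmetry, $v\cdot\xi\ge0$ has $\mu$-probability at least $1/2$. For small $c$, each of the events $|\ln J_v-v\cdot\xi|>d$ and $\|h'-h\|>\epsilon\|h\|$ has $\mu$-probability at most $0.1$. Hence $\gamma(K^*(\omega))\ge e^{-d}/5$.

For each $v$, let $F_v=\{\Phi_v(\omega):\omega\in E,\ v\in K^*(\omega)\}$. Configurations with different patterns have different images, because the run is preserved. We may therefore sum part 3 of Lemma 4 over patterns and apply Fubini's theorem:

$$\int\Pr[F_v]\,d\gamma(v)=\mathbb E\Big[\mathbf 1_E\int_{K^*(\omega)}J_v\,d\gamma(v)\Big]\ge0.08\,e^{-2d}.\tag{7}$$

To bound the same integral from above, fix a configuration $\omega'$, with target $w'$ and output $h'$. If $\omega'\in F_v$, then $w=w'-v$ has length at most $1.01$ and makes an angle of at most $\pi\epsilon+\arcsin\epsilon$ with $h'\ne0$. So the projection of $v$ onto $h'^\perp$ lies in a ball of radius $5\epsilon$ that depends only on $\omega'$. Multiplying the largest value of the Gaussian density by the volume of this ball gives

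$$\gamma\{v:\omega'\in F_v\}\le\Big(\frac d{2\pi\theta^2}\cdot\frac{2\pi e\,(5\epsilon)^2}{d-1}\Big)^{(d-1)/2}\le10^{-(d-1)}.$$

Thus the left side of (7) is at most $10^{-(d-1)}$. Since $e^2<10$ and $d$ is large, this is a contradiction. □

## 4 A Learner That Meets the Bound

The logarithm in Theorem 1 cannot be removed.

**Theorem 2** *For $d$ and $\epsilon$ as in Theorem 1, there is a learner in the filtering model that succeeds with probability at least $0.9$ and has*

$$L=O\big(d\ln(1/\epsilon)\big),\qquad Q=O\Big(\frac{d^2}{\epsilon\ln(1/\epsilon)}\Big).$$

The outer loop is the margin-based learner of [1, 2], which labels instances in a band around its current hypothesis. Locating an instance exactly takes $d$ inner products. We discard a typical instance after only $O(d/\ell)$ of them, by comparing it with well chosen reference instances. The references are selected greedily from fresh blocks, as in matching pursuit [13] and the encoder of [19]. Early rejection from a partial kernel expansion appears in [15].

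The learner multiplies each instance by an independent $\chi_d$ variable of its own, so we may assume that the instances are $\mathcal N(0,I)$. The Gram matrix of the first $d$ instances gives an orthonormal basis of linear combinations of them. The coordinates of any further instance in this basis cost $d$ inner products, and any vector given in coordinates is a legal output.

---

**Algorithm 1** Screening for the band $|u\cdot x|\le b$, where $\|u\|=1$

*Preparation.* Set $r_0=u$. For $j=1,\dots,d$:

1. Draw $M=\lceil\epsilon^{-1/2}\rceil$ fresh instances and find their coordinates.
2. Project each of them orthogonally to $\nu_1,\dots,\nu_{j-1}$ and normalize. Let $\nu_j$ be the resulting vector with the largest $|\nu_j\cdot r_{j-1}|$, and let $p_j$ be the instance it came from.
3. Set $r_j=r_{j-1}-(r_{j-1}\cdot\nu_j)\nu_j$.

For $k\ge1$, let $j_k$ be the least $j$ with $\|r_j\|\le2^{-k}$.

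*Test of a new instance $x$.*

1. Read $x\cdot p_1,x\cdot p_2,\dots$ in order. The first $j$ values determine $(u-r_j)\cdot x$.
2. At checkpoint $k$, that is, when $j=j_k$, reject if $|(u-r_j)\cdot x|>b+10\cdot2^{-k/2}$.
3. Once all $d$ values are read, the coordinates of $x$ are known. Accept if and only if $|u\cdot x|\le b$.

---

**Lemma 6** *Algorithm 1 has the following properties.*

1. *Given the preparation, an instance conditioned to lie in the band is accepted with probability at least $0.99$.*
2. *Averaged over the preparation, a test reads $O(bd+d/\ell)$ inner products in expectation.*

**Proof:** 1) Write $x=\tau u+x_\perp$ with $|\tau|\le b$. Since $r_j$ is an orthogonal projection of $u$,

$$(u-r_j)\cdot x=\tau(1-\|r_j\|^2)-r_j\cdot x_\perp.$$

Rejection at checkpoint $k$ thus requires $|r_{j_k}\cdot x_\perp|>10\cdot2^{-k/2}$. By Chebyshev's inequality this has probability at most $2^{-k}/100$. Sum over $k$.

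2) In stage $j$ of the preparation, the squared cosines between $r_{j-1}$ and the projected candidates are independent copies of $g^2/(g^2+Y)$. Here $g$ is standard normal and $Y$ is an independent chi-square variable with fewer than $d$ degrees of freedom. With probability at least $1/C$, the candidate with the largest $g^2$ has $g^2\ge\ln M$ and $Y\le2d$. The best squared cosine therefore has conditional mean at least $\kappa=\ell/(Cd)$. It follows that $\mathbb E\|r_j\|^2\le e^{-\kappa j}$, and

$$\mathbb E\,j_k\le\sum_{j\ge0}\min(1,4^ke^{-\kappa j})\le Ckd/\ell.$$

The normal variable $(u-r_{j_k})\cdot x$ has variance at least $3/4$. So a fresh instance passes checkpoint $k$ with probability at most $b+10\cdot2^{-k/2}$. Almost surely $j_k=d$ for large $k$. Given the preparation, the expected cost of a test is at most

$$j_1+\sum_{k\ge1}(j_{k+1}-j_k)(b+10\cdot2^{-k/2})\le bd+j_1+10\sum_{k\ge1}2^{-k/2}j_{k+1}.$$

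Taking expectations proves the claim. □

**Proof (Theorem 2):** Start from any unit vector $u$. Run $n=\lceil\log_2(1/\epsilon)\rceil$ rounds, with $\phi=\pi,\pi/2,\dots,\pi/2^{n-1}$. In each round, prepare Algorithm 1 for $u$ and $b=3\phi$, and label accepted instances until there are $Cd$ of them. Replace $u$ by a unit vector $u'$ that is consistent with these labels and has $\angle(u,u')\le\phi$. If there is none, keep $u$. This uses $O(d\ell)$ labels.

We follow the induction of [2], allowing for the instances lost in screening. Suppose that $\angle(u,w)\le\phi$, so that $u'$ exists. By the VC bound [3], with probability at least $1-e^{-d}$ every separator consistent with the $Cd$ labels has error at most $0.01$ on the distribution of accepted instances. The band has probability at most $b$. By Lemma 6, the probability that an instance lies in the band and $u'$ and $w$ disagree on it is then at most $0.02b=0.06\phi$.

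Now take any vector at angle at most $\phi$ from $u$. In a plane containing both, they disagree on a double wedge of probability at most $\phi/\pi$. A point of this wedge outside the band has planar norm greater than $3$. That has probability $e^{-9/2}$, independently of the direction. Applying this to both $u'$ and $w$ gives

$$\frac{\angle(u',w)}\pi\le0.06\,\phi+\frac{2\phi}\pi e^{-9/2}<\frac\phi{2\pi}.$$

Hence the final error is at most $\epsilon$, except with probability $ne^{-d}\le0.05$.

A preparation costs $d^2M$ inner products. Given the preparation, each test accepts with probability at least $b/C$, so a round makes $O(d/b)$ tests in expectation. By Wald's identity and Lemma 6, their expected cost is $O(d^2+d^2/(b\ell))$. The values $1/b$ sum to $O(1/\epsilon)$ over the rounds. The expected total is therefore

$$O\Big(\frac{d^2\ell}{\sqrt\epsilon}+\frac{d^2}{\epsilon\ell}\Big)=O\Big(\frac{d^2}{\epsilon\ell}\Big).$$

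Stopping the learner at twenty times this bound adds at most $0.05$ to the failure probability. □

## 5 Summary of Results and Further Study

Consider uniform targets and instances, linear outputs, and $e^{-cd}\le\epsilon\le d^{-1/2}$. Theorems 1 and 2, with the two facts of Section 2, describe all sufficient budgets up to constant factors. Learning is possible exactly when

$$L\gtrsim\frac d{\epsilon^2}\qquad\text{or}\qquad\Big(L\gtrsim d\log\frac1\epsilon\ \text{ and }\ Q\gtrsim\frac{d^2}{\epsilon\log(1/\epsilon)}\Big).$$

Between order $d\log(1/\epsilon)$ and order $d/\epsilon^2$ labels, additional labels save no more than a constant factor in inner products. KQBC is within powers of $\log(1/\epsilon)$ of the optimum.

These bounds count inner products, and they do not settle the time needed to sample the version space. We have also not determined the trade-off outside the stated range of $\epsilon$, or for predictors that depend nonlinearly on the inner products of a test instance. Finally, it would be interesting to find the corresponding result for an infinite-dimensional kernel, where the spectrum should take the place of $d$.
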